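\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[Zero-free neighborhoods under limited independence]{Zero-free neighborhoods for Kac polynomials under limited independence: the threshold $1-2/\pi$ for random signs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Limited independence; Riesz products; Small ball probability; Zeros of random polynomials}

\begin{abstract}
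A polynomial $W_n(z)=\sum_{j=0}^{n-1}\xi_jz^j$ with independent random signs as coefficients has, with high probability, no root at distance $o(n^{-2})$ from the unit circle. We determine how much independence this requires. If $\kappa>1-2/\pi$, it holds whenever any $\lfloor\kappa n\rfloor$ of the signs are independent. If $\kappa<1-2/\pi$ and $A$ is fixed, we construct for each large $n$ a vector of $\lfloor\kappa n\rfloor$-wise independent signs for which $W_n$ has a root within $n^{-A}$ of the circle with probability tending to one. The construction applies to every centered coefficient law of variance one, for some $\kappa>0$. If the law also has no atoms, as in the Gaussian case, it applies for every $\kappa<1$.
\end{abstract}
\maketitle

\section{Introduction}

The phase of a finite signal is hard to compute when its $z$-transform has a zero very close to the unit circle. For white noise it is known how close the zeros come. A standard model of pseudorandom noise, however, only requires that any $k$ samples be independent. In this paper we ask how large $k$ must be for the zero-free region of white noise to persist.

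Let $\xi=(\xi_0,\dots,\xi_{n-1})$ be a vector of real random variables with common law $\mu$, and let
\[
W_n(z)=\sum_{j=0}^{n-1}\xi_jz^j,\qquad z\in\C.
\]
The vector $\xi$ is \emph{$k$-wise independent} if any $k$ of its coordinates are independent. The case $k=n$ is the Kac polynomial with independent and identically distributed (iid) coefficients. The Rademacher law is the uniform law on $\{-1,1\}$.

Shepp and Vanderbei \cite{SV} predicted that the root of a Kac polynomial nearest to the unit circle lies at distance of order $n^{-2}$ from it. For iid Gaussian or Rademacher coefficients, Konyagin and Schlag \cite{KS} proved that
\begin{equation}\label{eq:KS}
\limsup_{n\to\infty}\PP\Big(\min_{||z|-1|\le tn^{-2}}|W_n(z)|\le tn^{-1/2}\Big)\le Ct.
\end{equation}
Barrera and Manrique \cite{BM} treated non-degenerate iid coefficients with zero mean and finite variance. Their theorem states that, for fixed $t\ge1$,
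\begin{equation}\label{eq:BM}
\PP\Big(\min_{||z|-1|\le tn^{-2}(\log n)^{-3}}|W_n(z)|\le tn^{-1/2}(\log n)^{-2}\Big)=O\big((\log n)^{-1/2}\big).
\end{equation}
Later, Michelen and Sahasrabudhe \cite{MS} obtained a Poisson limit for the moduli of the roots at scale $n^{-2}$ in the Gaussian case. Cook, Nguyen, Yakir and Zeitouni \cite{CNYZ} extended it to centered sub-Gaussian laws. The limit law of the minimum modulus was found in \cite{YZ,CN}. All these results assume full independence.

Benjamini, Gurel-Gurevich and Peled \cite{BGP} studied in general how large $k$ must be for an event to keep its iid behavior. The work closest to ours in that direction is by Boppana, H{\aa}stad, Lee and Viola \cite{BHLV}. They showed that the largest $k$ for which a sum of $n$ $k$-wise independent bits can be confined to a residue class modulo $q$ has order $n/q^2$.

Confining one value $W_n(e^{i\theta})$ to a lattice does not answer our question. By the central limit theorem, which only needs $k\to\infty$, a given value is still unlikely to be near zero. A counterexample has to act on many angles at once, while keeping all $k$-dimensional marginals exact.

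Our main result is such a counterexample. Let $\xi',\xi''$ be independent with law $\mu$, and put
\[
\kappa(\mu)=\begin{cases}1-2/\pi=0.3633\ldots&\text{if $\mu$ is the Rademacher law},\\
1-\PP(\xi'=\xi'')^{1/4}&\text{otherwise}.\end{cases}
\]
This number is positive for every non-degenerate law, and it equals $1$ if $\mu$ has no atoms.

\begin{theorem}\label{thm:example}
Let $\mu$ have mean zero and variance one. Fix $0<\kappa<\kappa(\mu)$ and $A\ge1$. For each large $n$ there is a $\lfloor\kappa n\rfloor$-wise independent vector $\xi$ with marginals $\mu$ such that, with probability tending to one as $n\to\infty$,
\[
W_n\text{ has a root $z$ with }||z|-1|\le n^{-A},\qquad\text{and}\qquad\min_{|z|=1}|W_n(z)|\le n^{-A}.
\]
\end{theorem}

For random signs the constant cannot be improved.

\begin{theorem}\label{thm:free}
Let $1-2/\pi<\kappa\le1$. There is $C=C(\kappa)$ such that, for every $n$, every $\lfloor\kappa n\rfloor$-wise independent vector $\xi$ with Rademacher marginals, and every $0<t\le1$,
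\[
\PP\Big(\min_{||z|-1|\le tn^{-2}}|W_n(z)|\le tn^{-1/2}\Big)\le C\big(t+n^{-1/20}\big).
\]
\end{theorem}

\begin{remark}\normalfont
~
\begin{enumerate}
\item For random signs, \eqref{eq:KS} and \eqref{eq:BM} thus hold under $\lfloor\kappa n\rfloor$-wise independence when $\kappa>1-2/\pi$, the latter with the better bound $O((\log n)^{-2})$. When $\kappa<1-2/\pi$ they can fail with probability tending to one, even if the annulus is narrowed by any power of $n$. For Gaussian coefficients they can fail in this way for every $\kappa<1$.
\item For signs and $\kappa>1/2$, a zero-free annulus of width $o(n^{-2})$ already follows from \eqref{eq:KS}. Indeed, the classical Plotkin argument bounds the $L^2$ norm of the density of $\xi$ in that range. This reasoning stops at $1/2$.
\item The joint law in Theorem \ref{thm:example} depends on $n$. We do not treat $\kappa=1-2/\pi$, and we do not claim that $\kappa(\mu)$ is optimal for the other laws with atoms.
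\end{enumerate}
\end{remark}

Section \ref{sec:outline} explains the method and states the main lemmas. The two theorems are proved in Sections \ref{sec:example} and \ref{sec:free}. Appendix \ref{app:arith} contains the equidistribution estimates, and Appendix \ref{app:char} those for characters. None of the results quoted above is used in the proofs.

\section{Outline of the proofs}\label{sec:outline}

Identify $\C$ with $\R^2$ and write $\zeta\cdot w=\re(\bar\zeta w)$. As in \cite{BM}, let $V_\theta$ be the $2\times n$ matrix with columns $(\cos j\theta,\sin j\theta)^T$, $0\le j<n$. Then
\[
w_\theta:=W_n(e^{i\theta})\qquad\text{satisfies}\qquad \zeta\cdot w_\theta=\langle V_\theta^T\zeta,\xi\rangle .
\]
We write $\E_0$ for expectation under the product law $\mu^{\otimes n}$, and $\varphi$ for the characteristic function of $\mu$. Positive constants $c,C$ may depend on $\mu,\kappa,A$ and may change from line to line. Throughout, $n$ is large.

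Our Fourier convention is $F(w)=(2\pi)^{-2}\int\widehat F(\zeta)e^{i\zeta\cdot w}d\zeta$. Fix two real Schwartz functions $\psi,K$ on $\C$ as follows. The function $\psi$ is non-negative, has integral one, is positive on the closed unit disk, and $\widehat\psi$ is supported in that disk. The function $K$ has $\widehat K=1$ on $\{|\zeta|\le4\}$. Put $\psi_T(w)=T^2\psi(Tw)$ and $K_T(w)=T^2K(Tw)$. We also use the elementary bound
\begin{equation}\label{eq:Dir}
N-|D_N(x)|\ge cN\min\{1,N\dist(x,2\pi\Z)\}^2,\qquad D_N(x):=\sum_{j=0}^{N-1}e^{ijx},\quad N\ge2.
\end{equation}

\subsection*{Characters and limited independence}
In \cite{BM}, small ball probabilities are controlled through the distance from $V_\theta^T\zeta$ to a lattice. Here the exact way of measuring this distance matters. Let $m=1$ for the Rademacher law and $m=2$ otherwise, and define
\[
\omega(u)=\sum_{j=0}^{n-1}\big(1-|\varphi(u_j)|^{1/m}\big),\qquad u\in\R^n.
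\]
For signs, $\omega(u)=\sum_j(1-|\cos u_j|)$, which is comparable to $\dist(u,\pi\Z^n)^2$. Let $\mathcal H_k$ be the span of the real functions in $L^1(\mu^{\otimes n})$ that depend on at most $k$ coordinates.

\begin{lemma}\label{lem:char}
Let $0<\eps<1$, $0\le k\le n$ and $u\in\R^n$.
\begin{enumerate}
\item[(a)] If $\omega(u)\ge k+\eps n$, then $|\E_0[he^{i\langle u,\xi\rangle}]|\le e^{-\eps^2n/4}\,\E_0|h|$ for all $h\in\mathcal H_k$.
\item[(b)] Let $\mu$ be the Rademacher law and $n\ge6/\eps$. If $\omega(u)\le k-\eps n$ and $\xi$ is $k$-wise independent, then $|\E e^{i\langle u,\xi\rangle}-\E_0e^{i\langle u,\xi\rangle}|\le8ne^{-\eps^2n/16}$.
\end{enumerate}
\end{lemma}

\subsection*{Arithmetic properties of the angles}
For most $\theta$ and large $\zeta$ of polynomial size, the entries of $V_\theta^T\zeta$ are equidistributed modulo $2\pi$. The threshold $1-2/\pi$ is the mean of $1-|\cos x|$.

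Call $\theta$ \emph{regular} if $\dist(q\theta,2\pi\Z)\ge n^{-9/10}$ for all integers $1\le q\le n^{1/20}$.

\begin{lemma}\label{lem:one}
Let $\mu$ be the Rademacher law. For every $\eps>0$ there is $\Lambda_0\ge1$ such that, for all large $n$, all regular $\theta$ and all $\Lambda_0\le|\zeta|\le n^2$,
\[
|\omega(V_\theta^T\zeta)-(1-2/\pi)n|\le\eps n.
\]
\end{lemma}

Theorem \ref{thm:free} follows from Lemmas \ref{lem:char}(b) and \ref{lem:one} by a covering argument of the kind used in \cite{KS,BM}.

For Theorem \ref{thm:example} we need many angles simultaneously. Set
\[
\eta=\tfrac1{100},\quad T=n^\eta,\quad a=n^{-2\eta},\quad M=\lfloor n^{1+3\eta}\rfloor,\quad g=\lceil(\log n)^3\rceil,\quad\delta=n^{-602A}.
\]
Lemma \ref{lem:b} provides positive integers $b_1<\dots<b_g=n^{o(1)}$ with no short additive relations. Define $g$ groups of angles by
\[
\Theta_l=\{ab_l+sn^{-1-6\eta}:s=0,\dots,M-1\},\qquad 1\le l\le g.
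\]
Each group has diameter at most $an^{-\eta}$.

\begin{definition}\label{def:adm}
A vector $u\in\R^n$ is admissible if it can be written as
\[
u=\sum_{l=1}^g\Big(V_{\theta_l}^T\zeta_l+\sum_{\theta\in\Theta_l}V_\theta^Tc_\theta\Big),\qquad\theta_l\in\Theta_l,\quad\zeta_l,c_\theta\in\C,
\]
with $\sum_{\theta\in\Theta_l}|c_\theta|\le2T$ for each $l$, and $4T\le\max_l|\zeta_l|\le1/\delta$.
\end{definition}

\begin{lemma}\label{lem:many}
Uniformly over admissible $u$, we have $\omega(u)\ge(\kappa(\mu)-o(1))n$.
\end{lemma}

\subsection*{Selecting an angle}
We shall perturb the product law by moving mass from $\{|w_\theta|\lesssim1/T\}$ to $\{|w_\theta|\lesssim\delta\}$. For a single angle this can be done with characters that $\mathcal H_k$ barely detects. We cannot simply add these perturbations over $\theta$. Some polynomials are small at very many angles, and the density would become negative there. Hence we attach to the angles weights whose sum never exceeds one. The weights must contain only low frequencies, so that all resulting characters are admissible.

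\begin{lemma}\label{lem:select}
Let $\Theta$ be a set of $M$ elements, let $\gamma,T>0$, and put $\Gamma=\gamma^2T^2/4$. For $w\in\C^\Theta$ let $X(w)=\gamma^2\sum_{\theta}\min\{T^2,|w_\theta|^{-2}\}$. There are functions $G_\theta:\C^\Theta\to[0,\Gamma]$, $\theta\in\Theta$, with the following properties.
\begin{enumerate}
\item[(a)] $\sum_\theta G_\theta(w)\le1$ for all $w$.
\item[(b)] $G_\theta(w)\ge\Gamma\big(1-3\sqrt{X(w)}-T^2|w_\theta|^2\big)$.
\item[(c)] $G_\theta(w)=\int\exp(i\sum_{\theta'}c_{\theta'}\cdot w_{\theta'})\,d\nu_\theta(c)$, where the complex measure $\nu_\theta$ is supported in $\{\sum_{\theta'}|c_{\theta'}|\le2T\}$ and has total variation at most $\Gamma e^{2\gamma\sqrt M\,T}$.
\end{enumerate}
\end{lemma}

The idea for this lemma comes from quantum search. The output probabilities of a query algorithm sum to one and have low degree \cite{BBCMW}, and the quantity $X$ mirrors the cost in the variable time search of Ambainis \cite{Amb}. Our proof uses coupled oscillators, a classical analogue of quantum search considered by Grover and Sengupta \cite{GS}.

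With these weights, one group produces a root near the circle with probability of order $(\log n)^{-2}$. A Riesz product over the $g$ groups raises this to $1-o(1)$. An exponentially small correction, obtained by duality as is usual in this subject \cite{BGP}, then makes the $k$-wise independence exact.

\section{Proof of Theorem \ref{thm:example}}\label{sec:example}

\subsection{The weights}
\begin{proof}[Proof of Lemma \ref{lem:select}]
Given $w$, solve the real linear system
\[
y_\theta''+|w_\theta|^2y_\theta=\gamma\alpha,\qquad\alpha:=1-\gamma\sum_\theta y_\theta,\qquad y_\theta(0)=y_\theta'(0)=0,
\]
and set $G_\theta=(y_\theta(T)/T)^2$. Differentiation shows that
\begin{equation}\label{eq:energy}
\alpha^2+\sum_\theta\big((y_\theta')^2+|w_\theta|^2y_\theta^2\big)=1
\end{equation}
at all times. Hence $|\alpha|\le1$ and $\sum_\theta y_\theta(t)^2\le t^2$, which gives (a). With $L_t(z)=\sin(t|z|)/|z|$ and $L_t(0)=t$, we have
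\begin{equation}\label{eq:Duh}
y_\theta(t)=\gamma\int_0^t\alpha(s)L_{t-s}(w_\theta)\,ds.
\end{equation}
Thus $|y_\theta(T)|\le\gamma T^2/2$, that is, $G_\theta\le\Gamma$.

For $0\le t\le T$, the Cauchy--Schwarz inequality and \eqref{eq:energy} give
\[
|1-\alpha(t)|^2\le X(w)\sum_\theta(T^{-2}+|w_\theta|^2)y_\theta(t)^2\le2X(w).
\]
Also $1-T^2|w_\theta|^2/6\le L_t(w_\theta)/t\le1$. Since $xy\ge x+y-1$ for $x,y\le1$, formula \eqref{eq:Duh} yields
\[
q:=\frac{2y_\theta(T)}{\gamma T^2}\ge1-\sqrt{2X(w)}-\frac{T^2|w_\theta|^2}6.
\]
Now (b) follows from $G_\theta=\Gamma q^2\ge\Gamma(2q-1)$.

For (c), note that $L_t/t$ is the characteristic function of a probability measure on the disk of radius $t$. That measure is the projection of the uniform measure on the sphere of radius $t$ in $\R^3$. By \eqref{eq:Duh},
\[
\alpha(t)=1-\gamma^2\int_0^t\alpha(s)\sum_\theta L_{t-s}(w_\theta)\,ds.
\]
Solve this Volterra equation by iteration. The $r$-th term is represented by a measure on $\{\sum|c_\theta|\le t\}$ of total variation at most $(\gamma^2Mt^2)^r/(2r)!$. These bounds sum to at most $e^{\gamma\sqrt M\,t}$. Inserting the series into \eqref{eq:Duh} and squaring proves (c).
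\end{proof}

\subsection{The joint law}
Let $k=\lfloor\kappa n\rfloor$, $p=(\log n)^{-2}$ and $\gamma^2=pn/M$. For $\theta\in\Theta_l$, let $G_\theta$ be the weight of Lemma \ref{lem:select} for the set $\Theta_l$, evaluated at $(W_n(e^{i\theta'}))_{\theta'\in\Theta_l}$. With $c_0=1/(2\|K\|_\infty)$, define
\[
\sigma=c_0T^{-2}\psi_{1/\delta},\qquad\Phi=\sigma-\sigma*K_T.
\]
Then $|\sigma*K_T|\le1/2$, and $\widehat\Phi$ is bounded and supported in $\{4T\le|\zeta|\le1/\delta\}$. Since $\psi(w)\le C|w|^{-6}$,
\begin{equation}\label{eq:tail}
\sigma(w)\le C\delta\qquad\text{for }|w|\ge\sqrt\delta.
\end{equation}
Put
\[
S_l=\sum_{\theta\in\Theta_l}G_\theta\,\sigma(w_\theta),\qquad f_l=1+\sum_{\theta\in\Theta_l}G_\theta\,\Phi(w_\theta),\qquad f=\prod_{l=1}^gf_l.
\]
By Lemma \ref{lem:select}(a), for every value of $\xi$,
\begin{equation}\label{eq:pos}
f_l\ge\tfrac12+S_l.
\end{equation}

We also need a majorant of $X$ with low frequencies. Let $\chi_0(w)=\min\{T^2,|w|^{-2}\}\one_{|w|\le2n^2}$ and $\chi=C\,\chi_0*\psi_T$. If $|w|\le n^2$ and $|w'-w|\le1/T$, then $\chi_0(w')\ge\chi_0(w)/4$. So for a suitable $C$ we have $n^{-4}+\chi(w)\ge\min\{T^2,|w|^{-2}\}$ on $\C$. Moreover $0\le\chi\le CT^2$, $\int\chi\le C\log n$, and $\widehat\chi$ is supported in $\{|\zeta|\le T\}$. Set
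\[
X_l=\gamma^2\sum_{\theta\in\Theta_l}\big(n^{-4}+\chi(w_\theta)\big),\qquad\text{so that}\qquad X\big((w_\theta)_{\theta\in\Theta_l}\big)\le X_l\le n^2.
\]

Let $I\subset\{1,\dots,g\}$ have at most two elements. Let $Y=\prod_{l\in I}Y_l$, where each $Y_l$ is either $S_l$ or $\sigma(w_\theta)X_l$ for some $\theta\in\Theta_l$. We claim that
\begin{equation}\label{eq:cancel}
\Big|\E_0\Big[hY\Big(\prod_{l\notin I}f_l-1\Big)\Big]\Big|\le e^{-cn}\,\E_0|h|\qquad\text{for all }h\in\mathcal H_k.
\end{equation}
To see this, expand the product. Represent $\sigma,\Phi,\chi$ by Fourier inversion and the weights by Lemma \ref{lem:select}(c). In each term, group $l$ contributes at most one frequency $\zeta_l$ from $\sigma$ or $\Phi$, together with frequencies $c_\theta$ satisfying $\sum_{\theta\in\Theta_l}|c_\theta|\le2T$. Every term contains a factor $\Phi$, so $4T\le\max_l|\zeta_l|\le1/\delta$. Therefore
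\[
Y\Big(\prod_{l\notin I}f_l-1\Big)=\int e^{i\langle u,\xi\rangle}\,d\nu(u)
\]
for a measure $\nu$ carried by admissible vectors. Since $\gamma\sqrt M\,T\le n^{1/2+\eta}$, its total variation is at most $\exp(Cgn^{1/2+\eta})=e^{o(n)}$. As $\kappa<\kappa(\mu)$, Lemmas \ref{lem:many} and \ref{lem:char}(a) give \eqref{eq:cancel}.

Take $I=\emptyset$. The functional $h\mapsto\E_0[h(f-1)]$ on $\mathcal H_k\subset L^1(\mu^{\otimes n})$ has norm at most $\rho:=e^{-cn}$. By the Hahn--Banach theorem, it is represented by a real function $v$ with $|v|\le\rho$. Hence
\[
f^*=\frac{f-v+\rho}{1+\rho}
\]
is non-negative, and $\E_0[hf^*]=\E_0h$ for all $h\in\mathcal H_k$. In other words, $d\PP=f^*d\mu^{\otimes n}$ is a probability law under which $\xi$ is exactly $k$-wise independent with marginals $\mu$. This is the law of the theorem, and $\E$ denotes its expectation in the rest of this section. Note that
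\begin{equation}\label{eq:TV}
\E_0|f^*-f|\le3\rho.
\end{equation}

\subsection{Estimates under the product law}
\begin{lemma}\label{lem:local}
Let $\lambda=(\pi n)^{-1}\int\sigma=c_0/(\pi nT^2)$. Uniformly over $l\ne l'$, $\theta\in\Theta_l$ and $\theta'\in\Theta_{l'}$,
\[
\E_0\sigma(w_\theta)\sim\lambda,\qquad\E_0[\sigma(w_\theta)\sigma(w_{\theta'})]\sim\lambda^2,\qquad\E_0[\sigma(w_\theta)X_l]=o(\lambda).
\]
\end{lemma}

\begin{proof}
Let $\theta\ne\theta'$ be any two angles in $\bigcup_l\Theta_l$, and put $d=\min\{1,n|\theta-\theta'|\}\ge n^{-6\eta}$. The characteristic function of $(w_\theta,w_{\theta'})$ is
\[
\Psi(\zeta,\zeta')=\prod_j\varphi(u_j),\qquad u=V_\theta^T\zeta+V_{\theta'}^T\zeta'.
\]
Write $R^2=|\zeta|^2+|\zeta'|^2$. All the angles lie between $a$ and $o(1)$. Expanding the squares and using \eqref{eq:Dir}, we get for $N\in\{n-1,n\}$
\begin{equation}\label{eq:Gram}
\sum_{j<N}u_j^2=\frac N2R^2+\re\big(\bar\zeta\zeta'D_N(\theta-\theta')\big)+O(R^2/a)\ge cnd^2R^2.
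\end{equation}
If the angles are in different groups, the sum is $(1+o(1))nR^2/2$.

We need $\Psi$ for $|\zeta|,|\zeta'|\le1/\delta$ if the groups differ, and for $|\zeta|\le1/\delta$, $|\zeta'|\le T$ if they coincide. Split these domains according to $\Lambda=\max\{|\zeta|,|\zeta'|\}$.

If $\Lambda\ge4T$, then $u$ is admissible. Lemmas \ref{lem:many} and \ref{lem:char}(a), with $h=1$, give $|\Psi|\le e^{-cn}$.

If $n^{-1/3}\le\Lambda\le4T$, then $|u_{j+1}-u_j|\le8Ta(b_g+1)=o(1)$. We have $1-|\varphi(x)|^2=\E[1-\cos(x(\xi'-\xi''))]$ for independent $\xi',\xi''$ of law $\mu$. We also have $2-\cos x-\cos y\ge c(x-y)^2$ for $|x-y|\le1$. Restricting to an event $\{1/C\le|\xi'-\xi''|\le C\}$ of positive probability, we obtain
\[
|\Psi|\le\exp\Big(-c\sum_{j<n-1}(u_{j+1}-u_j)^2\Big).
\]
Taking differences multiplies $\bar\zeta$ and $\bar\zeta'$ by $e^{i\theta}-1$ and $e^{i\theta'}-1$, which have modulus at least $a/2$. By \eqref{eq:Gram}, the last sum is at least $cnd^2a^2n^{-2/3}\ge cn^{1/6}$.

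Thus the integral of $|\Psi|$ over these two regions is smaller than every power of $n$. In the remaining region, $\Lambda\le n^{-1/3}$, the moment assumptions give $\Psi=\exp(-(1+o(1))\|u\|_2^2/2)$ uniformly. There $\widehat\sigma=(1+o(1))\int\sigma$. Since $(2\pi)^{-2}\int e^{-n|\zeta|^2/4}d\zeta=1/(\pi n)$, Fourier inversion proves the second assertion. The same estimates with $\zeta'=0$ prove the first.

For two distinct angles in one group, Fourier inversion and \eqref{eq:Gram} give
\[
\E_0[\sigma(w_\theta)\chi(w_{\theta'})]\le\frac{C\int\sigma\int\chi}{n^2d^4}\le\frac{C\lambda\log n}{nd^4}.
\]
The sum of $d^{-4}$ over $\theta'\in\Theta_l\setminus\{\theta\}$ is at most $M+Cn^{24\eta}\le2M$. For $\theta'=\theta$ we use $\chi\le CT^2$. Altogether,
\[
\E_0[\sigma(w_\theta)X_l]\le C\lambda\gamma^2\Big(Mn^{-4}+T^2+\frac{M\log n}n\Big)\le C\lambda p\log n=o(\lambda).\qedhere
\]
\end{proof}

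\subsection{A very small value}
Let $\beta=M\Gamma\lambda=c_0p/(4\pi)$, so that $g\beta\to\infty$. By Lemma \ref{lem:select} and \eqref{eq:tail}, for $\theta\in\Theta_l$,
\[
\Gamma\Big(\sigma(w_\theta)\big(1-3\sqrt{X_l}-T^2\delta\big)-C\delta\Big)\le G_\theta\,\sigma(w_\theta)\le\Gamma\sigma(w_\theta).
\]
Lemma \ref{lem:local} and the Cauchy--Schwarz inequality now give $\E_0S_l\sim\beta$, and $\E_0[S_lS_{l'}]\le(1+o(1))\beta^2$ for $l\ne l'$.

Put $\tau_l=S_l/f_l$, which lies in $[0,1]$ by \eqref{eq:pos}. Multiplying $f$ by $\tau_l$ replaces the factor $f_l$ with $S_l$. Hence \eqref{eq:TV} and \eqref{eq:cancel}, with $h=1$, yield
\begin{align*}
\E\tau_l&=\E_0S_l+O(e^{-cn})=(1+o(1))\beta,\\
\E[\tau_l\tau_{l'}]&=\E_0[S_lS_{l'}]+O(e^{-cn})\le(1+o(1))\beta^2\qquad(l\ne l'),\\
\E[\tau_lX_l]&\le\Gamma\sum_{\theta\in\Theta_l}\E_0[\sigma(w_\theta)X_l]+O(e^{-cn})=o(\beta).
\end{align*}
The variance of $\sum_l\tau_l$ is therefore at most $2g\beta+o(g^2\beta^2)$. By the inequalities of Chebyshev and Markov, with probability $1-o(1)$,
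\begin{equation}\label{eq:good}
\sum_l\tau_l(1-X_l)\ge1\qquad\text{and}\qquad\sum_j|\xi_j|\le n^2.
\end{equation}

Assume \eqref{eq:good}. Then some $l$ has $X_l\le1$ and $\tau_l\ge1/g$, so $S_l\ge1/(2g)$. As the weights sum to at most one, $\sigma(w_\theta)\ge1/(2g)$ for some $\theta\in\Theta_l$. By \eqref{eq:tail},
\[
|w_\theta|\le\sqrt\delta=n^{-301A}.
\]
This proves the assertion on the minimum modulus.

\subsection{A nearby root}
Keep this $l$ and $\theta$, and suppose that $W_n$ has no root within $n^{-A}$ of $e^{i\theta}$. Differentiating the factorization of $W_n$ gives $|W_n^{(r)}(e^{i\theta})|\le|w_\theta|\,n^{(A+1)r}$ for all $r$. By \eqref{eq:good}, $|W_n^{(300)}|\le n^{302}$ on the closed unit disk. For $|\theta'-\theta|\le n^{-1-\eta}$, Taylor's formula along the chord gives
\[
|w_{\theta'}|\le n^{-301A}\sum_{r<300}\frac{n^{Ar}}{r!}+n^{302-300(1+\eta)}\le\frac4n\le\frac1T.
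\]
At least $n^{5\eta}$ angles $\theta'\in\Theta_l$ are that close to $\theta$. Hence $X_l\ge\gamma^2T^2n^{5\eta}\ge pn^{4\eta}>1$, a contradiction. This completes the proof of Theorem \ref{thm:example}.\qed

\section{Proof of Theorem \ref{thm:free}}\label{sec:free}

Now $\xi$ is any $\lfloor\kappa n\rfloor$-wise independent Rademacher vector, and $\kappa=1-2/\pi+3\eps$ with $\eps>0$. Put
\[
Z_\theta=n^{-3/2}W_n'(e^{i\theta}),\qquad d_\theta=\min\{1,n\dist(\theta,\pi\Z)\}.
\]

\subsection{Small ball estimates}
\begin{lemma}\label{lem:ball}
For $R\ge2$ we have $\PP(|W_n(\pm1)|\le R)\le CRn^{-1/2}$ and, if $\theta\notin\pi\Z$,
\begin{equation}\label{eq:ball}
\PP\big(|w_\theta|\le R(1+|Z_\theta|)\big)\le\frac{CR^2}{nd_\theta^2}.
\end{equation}
If $\theta$ is regular, then $d_\theta=1$ and \eqref{eq:ball} holds for all $R\ge n^{-2}$.
\end{lemma}

\begin{proof}
Let $Y=1+(\re Z_\theta)^4+(\im Z_\theta)^4$. We first show that
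\begin{equation}\label{eq:weighted}
|\E[Ye^{i\langle u,\xi\rangle}]|\le Ce^{-c\omega(u)}\qquad\text{whenever }\omega(u)\le(1-2/\pi+\eps)n.
\end{equation}
The polynomial $Y$ has degree at most four in $\xi$, and the absolute values of its coefficients sum to $O(n^2)$. Since $\xi_j=-ie^{i\pi\xi_j/2}$, each monomial turns $e^{i\langle u,\xi\rangle}$ into a multiple of another character, and changes $\omega$ by at most $4$. By Lemma \ref{lem:char}(b), replacing $\E$ with $\E_0$ costs at most $e^{-cn}\le e^{-c\omega(u)}$.

Both $\re Z_\theta$ and $\im Z_\theta$ have the form $\langle v,\xi\rangle$ with $\|v\|_2\le1$. For complex $s$ with $|s|\le1$, the identity $|\cos(x+iy)|^2=1-\sin^2x+\sinh^2y$ gives
\[
|\cos(u_j+sv_j)|^2\le\exp\big(-\tfrac12\sin^2u_j+2v_j^2\big).
\]
As $\sin^2x\ge1-|\cos x|$, it follows that $|\E_0e^{i\langle u+sv,\xi\rangle}|\le e^{1-\omega(u)/4}$. Cauchy's estimate for the fourth derivative at $s=0$ proves \eqref{eq:weighted}.

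Let $R\ge2$. For $|\zeta|\le1/R$, the vector $u=V_\theta^T\zeta$ satisfies $\|u\|_2^2/4\le\omega(u)\le n/8$. Thus
\[
\E[Y\one_{|w_\theta|\le R}]\le C\,\E[Y\psi(w_\theta/R)]\le CR^2\int_{|\zeta|\le1/R}e^{-c\|V_\theta^T\zeta\|_2^2}\,d\zeta.
\]
For $\theta\in\pi\Z$ we have $\|V_\theta^T\zeta\|_2^2=n(\re\zeta)^2$, which gives the bound at $\pm1$. Otherwise $\|V_\theta^T\zeta\|_2^2\ge\frac12(n-|D_n(2\theta)|)|\zeta|^2\ge cnd_\theta^2|\zeta|^2$, and so
\begin{equation}\label{eq:coarse}
\E[Y\one_{|w_\theta|\le R}]\le\frac{CR^2}{nd_\theta^2}.
\end{equation}

Now let $\theta$ be regular and $n^{-2}\le R\le2$. Taking $q=2$ in the definition shows that $d_\theta=1$. Let $\Lambda_0$ be given by Lemma \ref{lem:one}, and write
\[
\psi(\cdot/R)=F_1+F_2,\qquad F_1=\psi(\cdot/R)*K_{\Lambda_0}.
\]
The transform $\widehat F_2$ is bounded and supported in $\{\Lambda_0\le|\zeta|\le n^2\}$. Lemma \ref{lem:one} and \eqref{eq:weighted} give $|\E[YF_2(w_\theta)]|\le e^{-cn}$. On the other hand, $|F_1(w)|\le CR^2(1+|w|)^{-3}$. Summing \eqref{eq:coarse} over the radii $2,4,8,\dots$ gives $\E[Y|F_1(w_\theta)|]\le CR^2/n$. Hence \eqref{eq:coarse} holds in this range too.

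Finally, $Y\ge c(1+|Z_\theta|)^4$. The left-hand side of \eqref{eq:ball} is therefore at most $C\sum_{r\ge0}2^{-4r}\E[Y\one_{|w_\theta|\le2^{r+1}R}]$, and \eqref{eq:coarse} finishes the proof.
\end{proof}

\subsection{Covering the annulus}
We may assume that $n$ is large and, by monotonicity, that $t\ge1/n$. Suppose that $z=|z|e^{i\vartheta}$ satisfies $||z|-1|\le tn^{-2}$ and $|W_n(z)|\le tn^{-1/2}$. We have $|W_n''|\le n^3$ on the disk of radius $1+n^{-2}$. If $|\theta-\vartheta|\le\ell$ and $tn^{-2}\le\ell\le n^{-3/2}$, Taylor's formula gives
\begin{equation}\label{eq:net}
|w_\theta|\le tn^{-1/2}+2\ell n^{3/2}|Z_\theta|+2\ell^2n^3\le3\ell n^{3/2}(1+|Z_\theta|).
\end{equation}
We bound the probability that such a $z$ exists in each of three ranges of $\vartheta$.

\emph{Regular angles.} Take $\ell=tn^{-2}$ and a maximal $\ell$-separated set of regular angles. It has $O(n^2/t)$ points. By Lemma \ref{lem:ball}, \eqref{eq:net} has probability $O(t^2/n^2)$ at each of them. The total is $O(t)$.

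\emph{Other angles with $\dist(\vartheta,\pi\Z)\ge n^{-11/10}$.} The angles that are not regular are covered by $O(n^{1/10})$ arcs of total length $O(n^{-17/20})$. For $\ell=n^{-3/2}$, a maximal $\ell$-separated subset of the present range thus has $O(n^{13/20})$ points. At each of them $d_\theta\ge n^{-1/10}$, so \eqref{eq:net} has probability $O(n^{-4/5})$. The total is $O(n^{-3/20})$.

\emph{Angles with $\dist(\vartheta,\pi\Z)<n^{-11/10}$.} Here $|z-z_0|\le2n^{-11/10}$ for some $z_0\in\{-1,1\}$. Pairwise independence gives $\E|W_n^{(r)}(z_0)|\le n^{r+1/2}$. Hence
\[
\E\max_{|z-z_0|\le2n^{-11/10}}|W_n(z)-W_n(z_0)|\le\sqrt n\,\big(e^{2n^{-1/10}}-1\big)\le Cn^{2/5}.
\]
This maximum exceeds $n^{9/20}$ with probability $O(n^{-1/20})$. When it does not, the existence of $z$ forces $|W_n(z_0)|\le2n^{9/20}$. By Lemma \ref{lem:ball}, that also has probability $O(n^{-1/20})$.

Adding the three bounds proves Theorem \ref{thm:free}.\qed

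\appendix
\section{Arithmetic properties}\label{app:arith}

We use van der Corput's derivative test \cite[Theorems 5.9, 5.11 and 5.13]{Tit}. Let $r\ge2$ and $J=2^{r-1}$. If a smooth real function $F$ satisfies $0<\nu\le|F^{(r)}|\le h\nu$ on an interval $I$ of length $\ell\ge1$, then
\begin{equation}\label{eq:vdC}
\Big|\sum_{s\in I\cap\Z}e^{2\pi iF(s)}\Big|\le C_r\,\ell\,\big(h^{2/J}\nu^{1/(2J-2)}+\ell^{-2/J}\nu^{-1/(2J-2)}\big).
\end{equation}

\begin{lemma}\label{lem:equi}
Consider a sequence of smooth real functions $F$ on intervals $[0,H]$, with parameters $a\to0$ and $\Lambda,B\to\infty$ such that
\[
H\ge1/a,\qquad\Lambda\le a^{-O(1)},\qquad\log B=o(\log\min\{\Lambda,1/a\}).
\]
Suppose that for each fixed $r\ge2$:
\begin{enumerate}
\item[(i)] $|F^{(r)}|\le\Lambda(Ba)^r$ on $[0,H]$;
\item[(ii)] $|F^{(r)}|\ge\Lambda a^r/B$ outside a set of measure $o(H)$.
\end{enumerate}
Then $\sum_{0\le s<H}e^{iyF(s)}=o(H)$ for every fixed real $y\ne0$.
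\end{lemma}

\begin{proof}
Let $r\ge2$ be minimal with $\nu:=\Lambda a^r\le a^{1/2}$. It is bounded, so by passing to subsequences we may take it constant. Minimality gives $\nu/a^2\ge\min\{\Lambda,a^{-1/2}\}$.

Cut $[0,H]$ into intervals of length $\ell=1/(2aB^{r+2})$. Note that $\ell\to\infty$ and $\ell=o(H)$. By (ii), apart from intervals of total length $o(H)$, each contains a point where $|F^{(r)}|\ge\nu/B$. By (i) for $r$ and $r+1$, we have $\nu/(2B)\le|F^{(r)}|\le B^r\nu$ throughout such an interval. Applying \eqref{eq:vdC} to $yF/(2\pi)$ bounds the sum over it by
\[
C_{r,y}\,\ell\,B^{O(1)}\big(\nu^{1/(2J-2)}+(\ell^2\nu)^{-1/(2J-2)}\big)=o(\ell).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:one}]
It suffices to prove that $\omega(V_\theta^T\zeta)/n\to1-2/\pi$ along any sequence with $n\to\infty$, $\theta$ regular, and $n^2\ge\Lambda:=|\zeta|\to\infty$. By Dirichlet's theorem there is $1\le q\le n^{1/20}$ with $a_0:=\dist(q\theta,2\pi\Z)\le2\pi n^{-1/20}$. Regularity gives $a_0\ge n^{-9/10}$.

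On a residue class modulo $q$, the entries of $V_\theta^T\zeta$ are $F(s)=\Lambda\cos(a_0s+\phi)$ for some $\phi$, where $0\le s<H$ and $H\ge n^{19/20}-1$. Thus $a_0H\to\infty$, and Lemma \ref{lem:equi} applies with $a_0$ in place of $a$ and $B=\log\min\{\Lambda,1/a_0\}$. The class may vary with $n$, so the conclusion is uniform over classes. By Weyl's criterion the entries are equidistributed modulo $2\pi$, and the mean of $|\cos x|$ is $2/\pi$.
\end{proof}

\begin{lemma}\label{lem:b}
For $g=\lceil(\log n)^3\rceil$ there are positive integers $b_1<\dots<b_g=n^{o(1)}$ with the following property. If $x_n\to0$, then uniformly over $z_l\in\C$ with $\sum_l|z_l|^2\ge1$, the set of $t\in[0,2\pi]$ on which $|\re\sum_lz_le^{ib_lt}|\le x_n$ has measure $o(1)$.
\end{lemma}

\begin{proof}
Let $q=2\lceil\log\log n\rceil$. Choose the $b_l$ greedily so that there is no integer relation $\sum m_lb_l=0$ with $0<\sum|m_l|\le q$. Each step excludes at most $q(2g+1)^q=n^{o(1)}$ values.

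We may assume $\sum|z_l|^2=1$. For uniform $t$, the first $q$ moments of $P=\re\sum z_le^{ib_lt}$ equal those of $S=\sum|z_l|\cos\phi_l$, where the $\phi_l$ are independent uniform angles. Khintchine's inequality gives $\E S^q\le(Cq)^{q/2}$. Hence
\[
|\E e^{isP}-\E e^{isS}|\le2|s|^q\,\E S^q/q!\to0
\]
uniformly in $(z_l)$ and for bounded $s$. The Bessel function $J_0$ satisfies $|J_0(y)|\le(1+cy^2)^{-1/4}$, so $|\E e^{isS}|=\prod_l|J_0(s|z_l|)|\le(1+cs^2)^{-1/4}$. For fixed $x>0$, Esseen's inequality gives
\[
\PP(|P|\le x)\le Cx\int_{|s|\le1/x}|\E e^{isP}|\,ds\le C\sqrt x+o(1).
\]
Let $x\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:many}]
Take any sequence of admissible vectors. Put $\Lambda=\max_l|\zeta_l|$, $H=n$ and $B=2g(b_g+1)=n^{o(1)}$. Then $u_j=F(j)$, where
\[
F(t)=\re\sum_le^{iab_lt}U_l(t),\qquad U_l(t)=\bar\zeta_le^{i(\theta_l-ab_l)t}+\sum_{\theta\in\Theta_l}\bar c_\theta e^{i(\theta-ab_l)t}.
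\]
Since $\sum_{\theta\in\Theta_l}|c_\theta|\le\Lambda/2$, we have for all $t$ and all integers $s\ge0$
\[
|U_l^{(s)}(t)|\le\tfrac32\Lambda(an^{-\eta})^s,\qquad\max_l|U_l(t)|\ge\Lambda/2.
\]
The first bound gives condition (i) of Lemma \ref{lem:equi}. It also shows that, on any window $[t_0,t_0+2\pi/a]$,
\[
a^{-r}F^{(r)}(t)=\re\sum_l(ib_l)^rU_l(t_0)e^{iab_lt}+O(\Lambda B^rn^{-\eta}).
\]
The error is at most $\Lambda/B$, and the coefficient vector of the main term has norm at least $\Lambda/2$. By Lemma \ref{lem:b} with $x_n=4/B$, the inequality in (ii) fails on a proportion $o(1)$ of each window, uniformly. As $1/a=o(n)$, condition (ii) holds.

Hence $n^{-1}\sum_je^{iyu_j}\to0$ for every real $y\ne0$. For signs, Weyl's criterion gives $\omega(u)/n\to1-2/\pi$. In general, dominated convergence gives
\[
\frac1n\sum_j|\varphi(u_j)|^2=\E\Big[\frac1n\sum_je^{i(\xi'-\xi'')u_j}\Big]\to\PP(\xi'=\xi''),
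\]
and Jensen's inequality for $x\mapsto x^{1/4}$ finishes the proof.
\end{proof}

\section{Characters and limited independence}\label{app:char}

\begin{proof}[Proof of Lemma \ref{lem:char}(a)]
We use a weighted form of the Bernstein--Walsh argument. Define
\[
Q(s)=\E_0\Big[h\prod_j\Big(\varphi(u_j)+s^m\big(e^{iu_j\xi_j}-\varphi(u_j)\big)\Big)\Big].
\]
We must bound $Q(1)$. A product of more than $k$ of the centered factors is orthogonal to $\mathcal H_k$, so $\deg Q\le mk$.

Put $c_j=|\varphi(u_j)|^{1/m}$. For $s\in[-1,1]$, the $j$-th factor has modulus at most $(c_j^2+s^2(1-c_j^2))^{m/2}$. For $m=1$ this holds because the factor equals $\cos u_j+is\xi_j\sin u_j$. For $m=2$ it is the triangle inequality.

Let $r=e^{-\eps/2}$, and consider the polynomials
\[
P(z)=z^{mk}\,Q\Big(\frac{z+z^{-1}}{r+r^{-1}}\Big),\qquad p_j(z)=\frac{1+c_j}2+\frac{1-c_j}2z^2.
\]
Since $|p_j(e^{it})|^2=c_j^2+(1-c_j^2)\cos^2t$, we have $|P|\le\E_0|h|\prod_j|p_j|^m$ on the unit circle. The $p_j$ have no zeros in the open disk. So $P/\prod_jp_j^m$ has no poles in the closed disk, and the inequality extends to $z=r$ by the maximum principle. As $p_j(r)=1-(1-c_j)(1-e^{-\eps})/2$, we obtain
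\[
|Q(1)|\le\E_0|h|\,\exp\Big(\frac m2\big(k\eps-\omega(u)(1-e^{-\eps})\big)\Big).
\]
Finally, $1-e^{-\eps}\ge\eps-\eps^2/2$ and $k+\eps n\le\omega(u)\le n$. The exponent is therefore at most $-\eps^2n/4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:char}(b)]
Adding $\pi$ to some $u_j$ only changes the sign of the character, so assume $|u_j|\le\pi/2$. Put $S=\langle u,\xi\rangle/2$, so that $|S|\le n$, and let $d=\lfloor k/2\rfloor-1$. The idea is to approximate $e^{iS}$ by a polynomial of degree $d$ and then square.

For $0\le t\le1$, let $e_r(t)$ be the part of degree $r$ in the multilinear expansion
\[
e^{itS}=\prod_j\big(\cos(tu_j/2)+i\xi_j\sin(tu_j/2)\big).
\]
Then $\E_0|e_r(t)|^2$ is the probability that a sum of independent Bernoulli variables with means $\sin^2(tu_j/2)$ equals $r$. This sum has mean at most $\omega(u)/2\le d-\eps n/4$. By Hoeffding's inequality, $e_d(t)$ and $e_{d+1}(t)$ have norm at most $b:=e^{-\eps^2n/16}$ in $L^2(\mu^{\otimes n})$.

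Let $\Pi$ be the orthogonal projection onto degrees at most $d$, and let $P_t=\Pi e^{itS}$. Multiplication by $S$ changes degrees by one. Therefore
\[
R_t:=\partial_tP_t-iSP_t=i\,\Pi\big(Se_{d+1}(t)\big)-i(1-\Pi)\big(Se_d(t)\big)
\]
has degree at most $d+1$ and norm at most $2nb$. Since $2(d+1)\le k$, it has the same $L^2$ norm under every $k$-wise independent law. The pointwise identity
\[
P_1e^{-iS}-1=\int_0^1R_te^{-itS}\,dt
\]
now shows that $\|P_1-e^{iS}\|_2\le2nb$, both under the law of $\xi$ and under the product law. Under both laws $\|P_1\|_2\le1$, so $\|P_1^2-e^{2iS}\|_1\le4nb$. Since $\E P_1^2=\E_0P_1^2$, the result follows.
\end{proof}

\end{document}
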